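# Non-Monotonic Reasoning with Box Embeddings: A Tight Analysis of the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Schockaert (2021) showed that order embeddings cannot model non-monotonic attribute dependencies, and remarked that this extends to all models that pool attributes by intersecting regions. We show that the obstacle disappears when attributes are predicted by thresholding a ratio of volumes, as in probabilistic box embeddings. Every stratified knowledge base over $n$ attributes can then be simulated exactly, with one box per attribute, threshold $1/2$ and at most $2^{n+1}$ dimensions. We then determine how far the predicted probabilities can be kept from their thresholds. For boxes with exact intersections and volumes, and queries with any number of premises, the optimal worst-case margin is $(\Theta(\log n)/n)^n$ when the dimension and thresholds are freely chosen. For threshold $1/2$ it is $n^{-(1+o(1))n}$. The limitation already holds for a knowledge base of polynomial size. If each attribute has separate boxes for pooling and prediction, the optimal worst-case margin is $3^{-n}$, up to a factor $O(n)$. In comparison, monotonic knowledge bases admit every margin below $1/2$.

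## 1 Introduction

Region-based embeddings represent each attribute as a subset of a vector space. An entity that is known to have several attributes is then represented by the intersection of their regions. Axis-aligned boxes are a popular choice, since their intersections and volumes are easy to compute. In the model of Vilnis et al. (2018), the probability that an entity has attribute $b$ is the fraction of its box that lies inside the box of $b$.

Schockaert (2021) asked which embedding strategies can simulate arbitrary knowledge bases, in the sense that the attributes predicted from a set of premises are exactly its consequences. He found that order embeddings (Vendrov et al., 2016) can simulate all propositional knowledge bases but fail on default rules, and he noted a similar limitation for all approaches based on intersecting regions. The argument is valid when predictions are made by containment, because an extra premise can only shrink the entity's region. It does not apply to ratios of volumes. Indeed, Vilnis et al. (2018) showed that boxes can express negative correlations between pairs of attributes. They also pointed out that boxes cannot express every joint distribution. This leaves open whether boxes can simulate every default theory.

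We show that they can. However, the probabilities of consequences and non-consequences may have to be almost equal. Our main result determines how close they must be in the worst case: with one box per attribute, the best margin is $(\Theta(\log n)/n)^n$, however many dimensions are used. The proof rests on the observation that, in each coordinate, the negative terms in a natural expansion of the log-volume are bounded by products of positive terms. We construct a knowledge base in which the positive terms are, in turn, bounded by the negative ones. This feedback can be iterated about $\log n$ times, and each round costs a factor of about $2^n$. A construction that repeatedly halves the set of attributes matches the resulting bound.

Earlier work on the expressiveness of boxes has addressed other questions. Boratko et al. (2021) study which directed graphs can be represented, which involves queries with one premise. Bourgaux et al. (2024) and Leemhuis and Kutz (2025) study monotonic logics under set-theoretic semantics, and the latter derive limitations from the Helly property of boxes. Our first lemma can be seen as a quantitative form of that property. Schockaert (2022) shows that max-pooling can accumulate weighted knowledge, of the kind used in non-monotonic reasoning, when the scoring functions are designed for this purpose. Here the scoring function is fixed to be the volume ratio. We are not aware of an earlier universality result or margin bound for default reasoning in this model.

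## 2 Problem Setting

Let $\mathcal A$ be a set of $n$ attributes. We identify an interpretation with the set of attributes it makes true. We write $A+b$ for $A\cup\{b\}$, $A-b$ for $A\setminus\{b\}$, and $[\cdot]$ for the indicator of a condition. The logarithm $\log$ has base 2.

**Box Embeddings.** A box is a product of closed intervals in $[0,1]^m$. Each attribute $a$ has a box $B_a$ for pooling, a box $\tilde B_a$ for labelling, and a threshold $\theta_a\in(0,1)$. The embedding is *tied* if $\tilde B_a=B_a$ for all $a$, as in Vilnis et al. (2018). A set of premises $A$ is embedded as $B_A=\bigcap_{a\in A}B_a$, with $B_\emptyset=[0,1]^m$. We define
$$P(b\mid A)=\frac{\operatorname{vol}(B_A\cap\tilde B_b)}{\operatorname{vol}(B_A)},\qquad D_b(A)=-\ln P(b\mid A),$$
where $P(b\mid A)=1$ if $\operatorname{vol}(B_A)=0$. Attribute $b$ is predicted from $A$ iff $P(b\mid A)\ge\theta_b$.

**Consequence Relations.** We describe a knowledge base by the map $C$ that sends each $A\subseteq\mathcal A$ to its set of consequences. For a propositional knowledge base $K$, we have $b\in C(A)$ iff $K\models\bigwedge A\to b$.

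For a stratified knowledge base $\Theta=(\alpha_1,\dots,\alpha_k)$, let $\mu(\omega)$ be the largest $i\ge0$ such that $\omega\models\alpha_1\wedge\dots\wedge\alpha_i$. Let $\Omega(A)$ be the set of interpretations that maximise $\mu$ among those containing $A$. Then $C(A)=\bigcap\Omega(A)$. This is the relation $\Theta\models\bigwedge A\vartriangleright b$ from Schockaert (2021).

An embedding *simulates* $C$ if it predicts exactly $C(A)$ from every $A$.

**Margins.** A simulation has *margin* $\gamma>0$ if $P(b\mid A)\ge\theta_b+\gamma$ whenever $b\in C(A)$, and $P(b\mid A)\le\theta_b-\gamma$ otherwise. Every simulation has a positive margin once its thresholds are lowered slightly.

Given a simulation of a knowledge base with margin $\gamma$, we write $\tau_b=\theta_b+\gamma$ and $\lambda_b=-\ln\tau_b$. Then $\gamma<\tau_b\le1$ and $\tau_b\lambda_b\le1/e$. Using $1-s\le e^{-s}$, we obtain
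$$D_b(A)\le\lambda_b\ \text{ if } b\in C(A),\qquad D_b(A)\ge\lambda_b+2\gamma/\tau_b\ \text{ if } b\notin C(A).\tag{1}$$
Moreover, $\operatorname{vol}(B_A)>0$ whenever $C(A)\ne\mathcal A$.

Our bounds on the margin allow any dimension and attribute-specific thresholds, and they only use non-empty sets of premises. Our constructions use a common threshold and also cover $A=\emptyset$. Table 1 summarises the results.

| Model | Monotonic | Non-monotonic |
|---|---|---|
| Regions with containment (Schockaert, 2021) | ✓ | ✗ |
| Tied boxes | any $\gamma<1/2$ | $(\Theta(\log n)/n)^n$ |
| Tied boxes, threshold $1/2$ | any $\gamma<1/2$ | $n^{-(1+o(1))n}$ |
| Boxes, not necessarily tied | any $\gamma<1/2$ | between $3^{-n}/8$ and $81n\,3^{-n}$ |
| Arbitrary probability distributions | any $\gamma<1/2$ | any $\gamma<1/2$ |

*Table 1: The margin that can be guaranteed for all knowledge bases over $n\ge7$ attributes.*

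**Möbius Inversion.** For a finite set $V$, every function $F:2^V\to\mathbb R$ has a unique expansion
$$F(A)=\sum_{T\subseteq V}c_T[A\subseteq T],\qquad c_T=\sum_{T\subseteq A\subseteq V}(-1)^{|A\setminus T|}F(A).\tag{2}$$
Let $H_S(A)=[A\cap S\neq\emptyset]$. If $F(\emptyset)=0$, we can rewrite (2) as
$$F=\sum_{\emptyset\ne S\subseteq V}f(S)H_S,\qquad f(S)=-c_{V\setminus S}.\tag{3}$$
We call $f(S)$ the *coverage coefficients* of $F$. This expansion is standard in the study of coverage functions (Chakrabarty and Huang, 2012).

## 3 Monotonic Dependencies

In the monotonic case, the order embedding from Schockaert (2021) directly gives large margins.

**Proposition 1.** *For every $\gamma<1/2$, every propositional knowledge base $K$ is simulated by a tied box embedding with threshold $1/2$ and margin $\gamma$.*

*Proof.* If $K$ is inconsistent, give every attribute the box $[0,1]$. Otherwise, let $\delta=1/2-\gamma$ and use one coordinate for each model $\omega$ of $K$. In this coordinate, $a$ has the interval $[0,1]$ if $a\in\omega$, and $[0,\delta]$ otherwise. Then $P(b\mid A)=\delta^N$, where $N$ counts the models of $K$ that contain $A$ but not $b$. This value is 1 if $b\in C(A)$ and at most $\delta$ otherwise. ∎

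All intervals in this construction start at 0, as in the probabilistic order embeddings of Lai and Hockenmaier (2017) after a change of coordinates. For such boxes, $P(b\mid A)$ cannot decrease when $A$ grows (Vilnis et al., 2018). To model defaults, we thus have to use both endpoints.

## 4 Non-Monotonic Dependencies

Sections 4.1 and 4.2 establish limits on the margin, and Section 4.3 gives the matching constructions. We start with a small example.

**Example 1.** Let $\Theta=(a\wedge b\to\neg x,\ x)$. For instance, a document is non-technical ($x$) by default, unless it mentions both *apple* ($a$) and *safari* ($b$). Take the tied embedding with $B_x=[0,0.9]^2$, $B_a=[0.7,1]\times[0,1]$ and $B_b=[0,1]\times[0.7,1]$. Then
$$P(x\mid\emptyset)=0.81,\qquad P(x\mid a)=P(x\mid b)=0.6,\qquad P(x\mid a,b)=4/9.$$
The attributes $a$ and $b$ have probability at most $0.3$ unless they are among the premises. Hence $\Theta$ is simulated with threshold $1/2$.

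### 4.1 Limitations of General Box Embeddings

The following lemma shows that all evidence against an attribute can be charged to individual premises. It does not require the embedding to be tied.

**Lemma 1.** *For every box embedding and attribute $x$, there are weights $w_{a,T}\in[0,\infty]$, for $a\in T\subseteq\mathcal A$, such that every non-empty $A$ with $\operatorname{vol}(B_A)>0$ satisfies*
$$D_x(A)=\sum_{(a,T):\ a\in A\subseteq T}w_{a,T}.$$
*In particular, $\sum_Tw_{a,T}=D_x(\{a\})$ if $\operatorname{vol}(B_a)>0$.*

*Proof.* Since $D_x$ is a sum over the coordinates, it suffices to consider one coordinate. Let $I_a=[l_a,r_a]$ be the pooling intervals, let $I_A=\bigcap_{a\in A}I_a$, and let $J$ be the labelling interval of $x$. For $t>0$ and $I=[l,r]$, put $I^t=[l,r-t]$, which is empty if $|I|<t$. This operation commutes with intersection. If $|I_A|>0$, we therefore have
$$\ln\frac{|I_A|}{|I_A\cap J|}=\int_0^\infty g_t(A)\frac{dt}{t},\qquad g_t(A)=[I_A^t\ne\emptyset\text{ and }I_A^t\cap J^t=\emptyset].$$

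Fix $t$. Let $L$ and $R$ be the sets of attributes $a$ for which $I_a^t$ is non-empty and lies strictly to the left and right of $J^t$, respectively. If $J^t=\emptyset$, let $L$ contain all $a$ with $I_a^t\neq\emptyset$, and let $R=\emptyset$. For non-empty $A$, we have $g_t(A)=1$ iff $I_A^t\ne\emptyset$ and $A$ meets $L\cup R$. In that case $A$ meets only one of $L$ and $R$.

Order the attributes by increasing $r_a$, with ties broken in a fixed way. If $I_A^t\neq\emptyset$, then $A$ meets $L$ iff its first element is in $L$. For $a\in L$, let $T_{a,t}$ consist of the attributes $a'$ that do not precede $a$ and satisfy $r_a-t\in I_{a'}^t$. Then $a\in A\subseteq T_{a,t}$ iff $a$ is the first element of $A$ and $I_A^t\ne\emptyset$. Define $T_{a,t}$ symmetrically for $a\in R$, using left endpoints. This gives
$$g_t(A)=\sum_{a\in L\cup R}[a\in A\subseteq T_{a,t}].$$
We can thus take $w_{a,T}$ to be the integral of $dt/t$ over those $t$ for which $a\in L\cup R$ and $T_{a,t}=T$. ∎

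If $a\in A\cup A'\subseteq T$, then $a\in A\subseteq T$ or $a\in A'\subseteq T$. For non-empty $A$ and $A'$, Lemma 1 therefore implies
$$P(x\mid A\cup A')\ge P(x\mid A)\,P(x\mid A').\tag{4}$$
This also holds when $\operatorname{vol}(B_{A\cup A'})=0$, as the left-hand side is then 1.

**Counterexample 1.** The knowledge base from Example 1 cannot be simulated with a margin above $1/8$. Indeed, (4) gives $\tau_x-2\gamma\ge P(x\mid a,b)\ge\tau_x^2$, and hence $2\gamma\le\tau_x-\tau_x^2\le1/4$.

With more attributes, adding a single default to a set of Horn rules can make the margin exponentially small. The proof uses the familiar fact that a conjunction of literals is almost uncorrelated with parity (see e.g. Goldmann, 1997).

**Proposition 2.** *For every $\ell\ge3$, there is a set $K$ of $O(\ell)$ Horn clauses over $4\ell+1$ attributes, each with at most two premises, such that $\Theta=(\bigwedge K,\ x)$ has the following properties.*

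1. *Every box embedding that simulates $\Theta$ has margin less than $\ell2^{-\ell}$.*
2. *There is a distribution over sets of premises such that every box embedding that gives these sets positive volume has expected log-loss at least $(1-2\ell2^{-\ell})\ln2$ when predicting whether $x\in C(A)$.*

*Proof.* We use the attributes $x$, $a_i^v$ and $s_i^v$, for $1\le i\le\ell$ and $v\in\{0,1\}$. Let $K$ consist of all clauses of the forms
$$a_1^v\to s_1^v,\qquad s_{i-1}^v\wedge a_i^{v'}\to s_i^{v\oplus v'},\qquad s_\ell^1\wedge x\to\bot.$$
Call $A=\{a_1^{v_1},\dots,a_\ell^{v_\ell}\}$ a *transversal*, and call it even or odd according to the parity of $\sum_iv_i$. For a transversal, we have $x\in C(A)$ iff $A$ is even. We also have $x\in C(\{a_i^v\})$ for all $i,v$. In both parts, the transversals have boxes of positive volume. In the first part this follows from $C(A)\neq\mathcal A$.

Let $W=\sum_{i,v}D_x(\{a_i^v\})$. Let $d_0$ and $d_1$ be the averages of $D_x$ over the even and odd transversals. For fixed $(a,T)$, the transversals with $a\in A\subseteq T$ form a possibly empty subcube of $\{0,1\}^\ell$. Its numbers of odd and even points differ by at most one. If $W<\infty$, Lemma 1 thus gives
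$$d_1\le d_0+2^{1-\ell}W.\tag{5}$$

For the first part, (1) yields $d_0\le\lambda_x$, $W\le2\ell\lambda_x$ and $d_1\ge\lambda_x+2\gamma/\tau_x$. Hence $\gamma\le2\ell2^{-\ell}\tau_x\lambda_x<\ell2^{-\ell}$.

For the second part, let $\eta=2\ell2^{-\ell}$. Choose a uniformly random singleton $\{a_i^v\}$ with probability $\eta$, and a uniformly random transversal otherwise. If $W=\infty$, the loss is infinite. Otherwise, by (5) and the convexity of $\varphi(t)=-\ln(1-e^{-t})$, it is at least
$$(1-\eta)\frac{d_0+\varphi(d_1)}2+2^{-\ell}W\ \ge\ (1-\eta)\frac{d_1+\varphi(d_1)}2\ \ge\ (1-\eta)\ln2.$$
The last step uses $e^{-t}(1-e^{-t})\le1/4$. ∎

Note that always predicting probability $1/2$ gives a loss of $\ln2$.

### 4.2 Limitations of Tied Box Embeddings

We now define the knowledge base $\Theta_n$ that witnesses the worst case. Let $n\ge7$, $u=n-2$, $U=\{1,\dots,u\}$ and $\mathcal A=U+y+z$. Let *odd* be a formula stating that $|\omega\cap U|$ is odd, and let $\textit{sum}_t$ state that $\sum_{i\in\omega\cap U}i\le t$. With $N=u(u+1)/2$, we define $\Theta_n=(\alpha,\beta_N,\beta_{N-1},\dots,\beta_0)$, where
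$$\alpha=(y\wedge z\to\textit{odd})\wedge\Big(\neg(y\wedge z)\to\bigwedge U\Big),\qquad\beta_t=(y\wedge z\to\textit{sum}_t).$$
Parity and threshold functions with polynomially bounded weights have formulas of polynomial size, so $\Theta_n$ has size polynomial in $n$.

For $A\subsetneq U$, let $x(A)=\min(U\setminus A)$. We need two properties of $\Theta_n$.

- **(P1)** If $A\subseteq\mathcal A$ does not contain both $y$ and $z$, then $U\subseteq C(A)$. This is because the interpretations that satisfy all strata are $U$, $U+y$ and $U+z$.
- **(P2)** For $A\subsetneq U$, the set $C(A+y+z)\cap U$ equals $A$ if $|A|$ is odd, and $A+x(A)$ if $|A|$ is even. This is because the strata select the superset of $A$ of odd size with the smallest sum.

Given a simulation of $\Theta_n$ with margin $\gamma$, define for $A\subsetneq U$:
$$h(A)=(-1)^{|A|+1}\big(D_{x(A)}(A+y+z)-\lambda_{x(A)}\big).$$
By (1) and (P2),
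$$h(A)\ge0\ \text{ for all }A\subsetneq U,\qquad h(A)\ge2\gamma/\tau_{x(A)}\ge\gamma\ \text{ if $|A|$ is odd}.\tag{6}$$
In Appendix A, we combine (6) with Lemma 1 to obtain the following bound.

**Proposition 3.** *For $n\ge7$, every box embedding that simulates $\Theta_n$ has margin at most $81n\,3^{-n}$.*

For tied embeddings, the margin decays faster than any exponential.

**Proposition 4.** *For $n\ge7$, every tied box embedding that simulates $\Theta_n$ has margin at most*
$$\left(\frac{2^{13}\log n}{n}\right)^n.$$
*It also has at least $2^{n-4}/n^2$ dimensions.*

The proof needs two lemmas, which do not depend on $\Theta_n$. Let $E$ and $B_a$, for $a\in U$, be boxes whose common intersection has positive volume. For $A\subseteq U$, define
$$F(A)=-\ln\frac{\operatorname{vol}(E\cap B_A)}{\operatorname{vol}(E)},$$
and let $f$ denote the coverage coefficients of $F$.

**Lemma 2.** *There are finitely many indices $i$, with weights $w_i\ge0$ and non-empty sets $S_i\subseteq U$, and there is a set $\mathcal E$ of ordered pairs of indices, with the following properties. Each index occurs in at most $u$ pairs, $\sum_iw_i\le2F(U)$, and $f=p-q$, where*
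$$p(S)=\sum_{i:\,S_i=S}w_i,\qquad0\le q(S)\le\sum_{(i,j)\in\mathcal E:\ S_i\cup S_j=S}w_iw_j.$$
*If the boxes have $m$ dimensions, then $|\mathcal E|\le mu^2$.*

*Proof.* We treat one coordinate. The general case follows by taking disjoint sets of indices for the different coordinates and adding the results.

Move the origin to an interior point of the common intersection, and write $E\cap B_A=[-l_A,r_A]$. For $s\in(l_U,l_\emptyset]$ and $t\in(r_U,r_\emptyset]$, define the non-empty sets
$$L(s)=\{a\in U: l_{\{a\}}<s\},\qquad R(t)=\{a\in U:r_{\{a\}}<t\}.$$
We have $s\le l_A$ iff $A\cap L(s)=\emptyset$, and $t\le r_A$ iff $A\cap R(t)=\emptyset$. Direct integration shows that
$$F(U)-F(A)=\ln\frac{l_A+r_A}{l_U+r_U}=\int_{l_U}^{l_A}\frac{ds}{s+r_U}+\int_{r_U}^{r_A}\frac{dt}{l_U+t}-\int_{l_U}^{l_A}\!\int_{r_U}^{r_A}\frac{dt\,ds}{(s+t)^2}.\tag{7}$$

The sets $L(s)$ form a chain, so they take at most $u$ values. Introduce a *left index* $i$ for each value $S_i$, with $w_i$ the integral of $1/(s+r_U)$ over $\{s:L(s)=S_i\}$. Introduce *right indices* in the same way, using $R(t)$ and $1/(l_U+t)$. Let $\mathcal E$ contain all pairs of a left and a right index. Finally, let $q(S)$ be the integral of $1/(s+t)^2$ over $\{(s,t):L(s)\cup R(t)=S\}$.

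The right-hand side of (7) is then $\sum_S(p(S)-q(S))[A\cap S=\emptyset]$. By (3), the left-hand side is $\sum_Sf(S)[A\cap S=\emptyset]$. Uniqueness of the expansion gives $f=p-q$. The bound on $q$ follows from $(s+t)^2\ge(s+r_U)(l_U+t)$. The left weights sum to $\ln\frac{l_\emptyset+r_U}{l_U+r_U}\le F(U)$, and the same bound holds for the right weights. ∎

For a non-negative function $v$ on the non-empty subsets of $U$ and an integer $r\ge1$, define
$$\rho_r(v)=\Big(\sum_Sv(S)^{1/r}\Big)^r.$$
If $v$ is constant on a support of size $k$, increasing $r$ by one multiplies $\rho_r(v)$ by $k$. The next lemma shows that passing from $p$ to $q$ gains one such step.

**Lemma 3.** *The functions from Lemma 2 satisfy $\rho_{r+1}(q)\le u^2\rho_r(p)^2$ for every integer $r\ge1$.*

*Proof.* For sets $S,S'$ in the support of $p$, consider the pairs $(i,j)\in\mathcal E$ with $S_i=S$ and $S_j=S'$. Let $X(S,S')$ be the sum of $w_i/p(S)$ over these pairs, and let $Y(S,S')$ be the sum of $w_j/p(S')$. The sum of $w_iw_j$ over these pairs is at most $p(S)p(S')X(S,S')Y(S,S')$. Since each index occurs in at most $u$ pairs,
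$$\sum_{S'}X(S,S')\le u,\qquad\sum_SY(S,S')\le u.$$
Put $\pi(S)=p(S)^{1/r}$ and $Z=\sum_S\pi(S)$. Subadditivity of $t\mapsto t^{1/(r+1)}$ gives
$$\sum_Sq(S)^{\frac1{r+1}}\le\sum_{S,S'}\Big(\pi(S)X(S,S')\cdot\pi(S')Y(S,S')\cdot\big(\pi(S)\pi(S')\big)^{r-1}\Big)^{\frac1{r+1}}.$$
We apply Hölder's inequality to the $r+1$ factors. Summed over $(S,S')$, each of the first two is at most $uZ$, and each of the other $r-1$ equals $Z^2$. Hence $\rho_{r+1}(q)\le u^2Z^{2r}=u^2\rho_r(p)^2$. ∎

*Proof of Proposition 4.* Consider a tied simulation of $\Theta_n$ with margin $\gamma$, and let $E=B_y\cap B_z$.

*Step 1: the log-volumes are bounded.* We have $\operatorname{vol}(E)>0$, because $C(\{y,z\})\ne\mathcal A$. For $A\subseteq U$ and $b\in U$, (4) and (P1) give
$$P(b\mid A+y+z)\ge P(b\mid A+y)\,P(b\mid z)\ge\gamma^2.$$
Since the embedding is tied, adding an element of $U$ to the premises multiplies the volume by at least $\gamma^2$. Thus the common intersection has positive volume, Lemma 2 applies, and
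$$F(U)\le2u\ln(1/\gamma).\tag{8}$$
Moreover, $F(A+b)-F(A)=D_b(A+y+z)$.

*Step 2: the coefficients alternate in sign.* Let $S\subseteq U$ with $|S|\ge2$, and put $T=U\setminus S$ and $x=\min S$. Pairing $A$ with $A+x$ in (2) and (3), we find
$$f(S)=\sum_{T\subseteq A\subseteq U-x}(-1)^{|A\setminus T|}\big(F(A+x)-F(A)\big).$$
Every $A$ in this sum has $x(A)=x$. As $|S|\ge2$, the signs sum to zero, so we may subtract $\lambda_x$ from each difference. This yields
$$f(S)=(-1)^{|T|+1}\sum_{T\subseteq A\subseteq U-x}h(A).\tag{9}$$
The sum includes a set of odd size. If $|T|$ is even, (6) thus gives $q(S)\ge-f(S)\ge\gamma$. There are at least $2^{u-1}-u-1\ge2^{n-4}$ such sets $S$. Each needs its own pair in $\mathcal E$, which proves the bound on the dimension. We also obtain
$$\rho_r(q)\ge\gamma\,2^{(n-4)r}\qquad\text{for all }r\ge1.\tag{10}$$

*Step 3: $q$ bounds $p$.* If $\gamma<n^{-n}$, the bound on the margin holds trivially. Otherwise, (8) gives $2F(U)\le M$, where $M=4n^3$.

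Call $S$ *exceptional* if it is a singleton or has the form $\{x,x+1,\dots,u\}$. There are at most $2u$ exceptional sets, and each satisfies $p(S)\le M$.

Now let $S$ be non-exceptional. Then $T=U\setminus S$ contains an element $a>\min S$. If $|T|$ is even, then $f(S)\le0$ and thus $p(S)\le q(S)$. If $|T|$ is odd, we compare (9) for $S$ and $S+a$. The two sets have the same minimum and their signs are opposite, while the sum for $S+a$ contains all terms of the sum for $S$. Hence $f(S)\le-f(S+a)\le q(S+a)$, and therefore
$$p(S)\le q(S)+q(S+a).$$
Each set arises as $S+a$ for at most $u$ sets $S$. Consequently,
$$\sum_Sp(S)^{1/r}\le2uM^{1/r}+(u+1)\sum_Sq(S)^{1/r}.$$
With $M_r=\max(M,\rho_r(q))$, this implies $\rho_r(p)\le(4u)^rM_r$.

*Step 4: iteration.* Together with Lemma 3, Step 3 gives
$$M_{r+1}\le(4n)^{2r+2}M_r^2.$$
Since $\sum_Sf(S)=F(U)$, we have $\rho_1(q)=\sum_Sp(S)-F(U)\le M$. Thus $M_1=M\le(4n)^3$. The numbers $k_r=\log_{4n}M_r+2r+4$ satisfy $k_1\le9$ and $k_{r+1}\le2k_r$. It follows that $M_r\le(4n)^{5\cdot2^r}$, and by (10),
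$$\gamma\le2^{-nr}\cdot2^{4r}\cdot(4n)^{5\cdot2^r}.$$
Choose $r=\lfloor\log(n/\log n)\rfloor\ge1$. The three factors are then at most $(2\log n/n)^n$, $2^{2n}$ and $2^{10n}$, respectively. ∎

### 4.3 Modelling Non-Monotonic Dependencies with Boxes

We first consider what can be achieved without geometric constraints. For a distribution over interpretations, let $\Pr(A)$ be the probability that all attributes in $A$ are true. If $\Pr(\mathcal A)>0$, we define simulations and margins as before, using $P(b\mid A)=\Pr(A+b)/\Pr(A)$. A tied box embedding is the special case $\Pr(A)=\operatorname{vol}(B_A)$.

Let $C$ be a map with $A\subseteq C(A)$ for all $A$. We define a directed graph on the subsets of $\mathcal A$. For each $b\notin A$, it has a *downward* arc from $A+b$ to $A$ if $b\in C(A)$, and an *upward* arc from $A$ to $A+b$ otherwise. We call $C$ *acyclic* if this graph has no directed cycle. This condition is in the spirit of the Loop rule of Kraus et al. (1990), and Vilnis et al. (2018) observe a related acyclicity property of pairwise conditional probabilities. The first part of the next lemma uses big-stepped probabilities (Benferhat et al., 1999; Snow, 1999).

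**Lemma 4.** *For every $\gamma<1/2$, every stratified knowledge base is simulated by a distribution of full support, with threshold $1/2$ and margin $\gamma$. Furthermore, every map that is simulated by a distribution with $\Pr(\mathcal A)>0$ is acyclic.*

*Proof.* Let $\mu^*(W)=\max\{\mu(\omega):\omega\supseteq W\}$. List all sets $W$ in lexicographically decreasing order of $(\mu^*(W),|\Omega(W)|,|W|)$, breaking ties arbitrarily. For $W\supseteq A$, the pair $(\mu^*(W),|\Omega(W)|)$ is lexicographically at most $(\mu^*(A),|\Omega(A)|)$, with equality iff $W\subseteq C(A)$. Hence $C(A)$ is the first superset of $A$ in the list. Give the $i$-th set a probability proportional to $\delta^i$. As $\delta\to0$, we have $P(b\mid A)\to[b\in C(A)]$, which proves the first claim.

For the second claim, $A\subseteq C(A)$ is clear. Let $\Phi(A)=-\ln\Pr(A)+\sum_{a\in A}\ln\theta_a$. For $b\notin A$, we have $\Phi(A+b)\le\Phi(A)$ iff $b\in C(A)$. Thus $\Phi$ never decreases along an arc, and it strictly increases along upward arcs. Since every cycle would contain an upward arc, there are no cycles. ∎

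**Proposition 5.** *There is a constant $c>0$ such that the following holds for $n\ge4$. Every acyclic map, and in particular every stratified knowledge base, is simulated by a tied box embedding with at most $2^{n+1}$ dimensions and $\operatorname{vol}(B_{\mathcal A})>0$. This can be done*

1. *with threshold $1/2$ and margin $(c/n)^n$;*
2. *with threshold $e^{-33n}$ and margin $(c\log n/n)^n$.*

*Proof.* Number the subsets of $\mathcal A$ consecutively, in such a way that the numbers increase along arcs and $\emptyset$ receives the number 0. The resulting function $G$ satisfies $|G|\le2^n$, so its coverage coefficients $g(S)$ have absolute value at most $4^n$. For suitable $\lambda\ge\ln2$ and $0<\varepsilon\le1$, we will construct boxes with
$$-\ln\operatorname{vol}(B_A)=\lambda|A|+\varepsilon G(A)\qquad\text{for all }A.\tag{11}$$
Let $\theta=e^{-\lambda}$. For $b\notin A$, (11) gives $P(b\mid A)\ge\theta e^{\varepsilon}$ if $b\in C(A)$, and $P(b\mid A)\le\theta e^{-\varepsilon}$ otherwise. For $b\in A$, we have $P(b\mid A)=1$. Hence $C$ is simulated with threshold $\theta$ and margin $\theta\varepsilon/2$.

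*Two types of coordinates.* In both types, attributes that are not mentioned have the interval $[0,1]$.

In a coordinate of *type I*, the attributes of a set $S$ have the interval $[0,e^{-w}]$, with $w\ge0$. This contributes $wH_S$ to $-\ln\operatorname{vol}$.

A coordinate of *type II* is given by a number $t>0$ and a partition of $S$ into non-empty parts $S_1,S_2$. Let $\sigma=\sqrt{1-e^{-t}}$. The attributes in $S_1$ have the interval $[0,\frac1{1+\sigma}]$, and those in $S_2$ have $[\frac\sigma{1+\sigma},1]$. The overlap has length $\frac{1-\sigma}{1+\sigma}$, so the contribution is
$$\ln(1+\sigma)(H_{S_1}+H_{S_2})+tH_{S_1}H_{S_2}=\big(t+\ln(1+\sigma)\big)(H_{S_1}+H_{S_2})-tH_S.$$
Since $\ln(1+\sigma)\le\sigma\le\sqrt t$, this lowers the coefficient of $S$ by $t$, and raises those of $S_1$ and $S_2$ by at most $t+\sqrt t$.

*Recursive halving.* Split $\mathcal A$ into two blocks whose sizes differ by at most one, and continue recursively until all blocks are singletons. With $\mathcal A$ at depth 0, the blocks at depth $j$ have at most $n_j=\lceil n/2^j\rceil$ elements. Let $d=\lceil\log n\rceil$.

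The *depth* of a set $S$ with $|S|\ge2$ is the depth of the smallest block containing it, which is less than $d$. The *parts* of $S$ are its intersections with the two halves of that block. Singletons are assigned depth $d$. The parts of $S$ are thus non-empty and deeper than $S$. A given set is a part of at most $2^{n_{i+1}}$ sets of depth $i$, since the other part must lie in a fixed block of depth $i+1$.

For a value $t_0>0$ to be chosen below, define
$$t_{j+1}=t_j+2^{n_{j+1}}\big(t_j+\sqrt{t_j}\big)\qquad(0\le j<d).$$
For each set $S$ of depth $j<d$, introduce a coordinate of type II, using its two parts and $t=t_j$. The coefficient of a set of depth $j$ is raised, in total, by at most
$$\sum_{i<j}2^{n_{i+1}}\big(t_i+\sqrt{t_i}\big)=t_j-t_0.$$
The resulting coefficient is thus at most $-t_0$ for sets with two or more elements, and at most $t_d-t_0$ for singletons.

Put $\varepsilon=4^{-n}t_0$ and suppose that $\lambda\ge t_d$. The coefficient required by (11) is $\varepsilon g(S)\ge-t_0$ if $|S|\ge2$, and $\lambda+\varepsilon g(S)\ge t_d-t_0$ if $|S|=1$. One coordinate of type I per set can therefore raise each coefficient to exactly the required value. This uses fewer than $2^{n+1}$ coordinates in total.

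*Choice of parameters.* The recurrence implies
$$t_{j+1}\le2^{3+n/2^{j+1}}\max\big(t_j,\sqrt{t_j}\big).\tag{12}$$
Fix an integer $k$ with $0\le k\le d$, and let $t_0=2^{-(k+14)n}$. We claim that for $0\le j\le k$,
$$\log t_j\le6-\frac{(k-j+14)n}{2^j}\le-1.$$
The second inequality holds because $2^j<2n$. The first follows by induction from (12), where the maximum is $\sqrt{t_j}$ as long as $t_j\le1$.

For the first statement, take $k=d$. Then $t_d\le1/2$, so we can use $\lambda=\ln2$. Moreover, $t_0\ge(2^{15}n)^{-n}$.

For the second statement, take $k=\lceil\log(2n/\log n)\rceil\le d$. Then $t_0\ge(\log n/(2^{16}n))^n$. Starting from $t_k\le1$ and applying (12) to the remaining steps, we obtain
$$t_d\le2^{n/2^k}\,8^{d-k}\le\sqrt n\,(\log n)^3\le33n.$$
We can thus use $\lambda=33n$.

In both cases, the margin $e^{-\lambda}4^{-n}t_0/2$ is at least the claimed value for a suitable constant $c$. ∎

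Propositions 4 and 5 together give the two rows of Table 1 on tied boxes. They also show that the dimension of the construction is optimal in the worst case, up to a factor $O(n^2)$. In combination with Lemma 4, we furthermore obtain an exact characterisation.

**Corollary 1.** *For $n\ge4$, a map $C$ is simulated by a tied box embedding with $\operatorname{vol}(B_{\mathcal A})>0$ iff it is simulated by some distribution with $\Pr(\mathcal A)>0$, iff it is acyclic.*

Finally, Appendix B shows that Proposition 3 is tight up to a factor $O(n)$.

**Proposition 6.** *Every map $C:2^{\mathcal A}\to2^{\mathcal A}$ is simulated by a box embedding, not necessarily tied, with threshold $1/2$ and margin $3^{-n}/8$.*

## 5 Concluding Remarks

Pooling by intersection is compatible with non-monotonic reasoning. As long as all intersections have positive probability, boxes support the same thresholded predictions as arbitrary probability distributions. The two differ in the confidence they can attach to these predictions. Distributions can simulate any stratified knowledge base with probabilities close to 0 and 1, whereas tied boxes may be restricted to a margin of $n^{-(1+o(1))n}$. Small margins also affect training objectives. For the knowledge base of Proposition 2, some box embedding answers every query correctly, but none with well-defined volume ratios has a log-loss noticeably below that of a fair coin.

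Our bounds concern the worst case, and we have not optimised their constants. Three questions remain open. First, for threshold $1/2$, our bounds differ by a factor $(O(\log n))^n$, so we do not know whether small thresholds are needed to attain the optimum. Second, the hard instances use queries with many premises, and it would be useful to know the optimal margin when the number of premises is bounded. Third, our proofs rely on exact intersections, and thus do not cover Gumbel boxes (Dasgupta et al., 2020).

## Appendix A: Proof of Proposition 3

We combine Lemma 1 with the argument of Minsky and Papert (1969) on the size of the coefficients that are needed to represent parity.

Let $V=\{2,\dots,u-1\}$, so that $|V|=n-4$. For $A\subseteq V$, we have $x(A)=1$. By (P2), we also have $u\notin C(A+y+z)$, so $B_{A+y+z}$ has positive volume. Apply Lemma 1 to the attribute 1, and let $D(A)=D_1(A+y+z)$ for $A\subseteq V$.

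Only terms $(a,T)$ with $a\in V+y+z$ and $y,z\in T$ contribute to $D$. By (P1) and (1), their total weight is at most $n\lambda_1$. Write $T'=T\cap V$. As a function of $A$, the indicator of such a term equals $[A\subseteq T']$ if $a\in\{y,z\}$, and $[A\subseteq T']-[A\subseteq T'-a]$ if $a\in V$. The coefficients of $D$ in (2) therefore satisfy
$$\sum_{T\subseteq V}|c_T|\le2n\lambda_1.$$

For $T\subsetneq V$, subtracting the constant $\lambda_1$ from $D$ does not change $c_T$. Half of the sets between $T$ and $V$ have odd size, so (6) gives
$$|c_T|=\sum_{T\subseteq A\subseteq V}h(A)\ge2^{|V\setminus T|}\,\frac{\gamma}{\tau_1}.$$
Summing over $T\subsetneq V$, we find $(3^{n-4}-1)\gamma\le2n\tau_1\lambda_1\le2n/e$. For $n\ge7$, this implies $\gamma\le n3^{4-n}$. ∎

## Appendix B: Proof of Proposition 6

We use a separate group of coordinates for each attribute $b$. In this group, the labelling intervals of all other attributes are $[0,1]$, so it only affects $D_b$.

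Let $g(A)=-1$ if $b\in C(A)$, and $g(A)=1$ otherwise. The coefficients of $g$ in (2) satisfy $|c_T|\le2^{n-|T|}$, and hence $\sum_T|c_T|\le3^n$. With $\varepsilon=3^{-n}/2$, we can write
$$\ln2+\varepsilon g(A)=w_0[A\subseteq\mathcal A]+\sum_{c_T>0}\varepsilon c_T[A\subseteq T]+\sum_{c_T<0}\varepsilon|c_T|\,[A\not\subseteq T],$$
where $w_0=\ln2-\varepsilon\sum_{c_T<0}|c_T|>0$. We use one coordinate for each term. In this coordinate, the attributes in $T$ have the pooling interval $[0,1]$.

- For a term $w[A\subseteq T]$, the other pooling intervals and the labelling interval of $b$ are $[0,e^{-w}]$. The contribution to $D_b(A)$ is exactly $w[A\subseteq T]$.
- For a term $w[A\not\subseteq T]$, the other pooling intervals are $[0,\delta]$, and the labelling interval of $b$ is $[\delta(1-e^{-w}),1]$. The contribution is $w$ if $A\not\subseteq T$, and otherwise it tends to 0 as $\delta\to0$.

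Thus $P(b\mid A)\to\frac12e^{-\varepsilon g(A)}$ as $\delta\to0$. This limit lies on the correct side of $1/2$, at a distance of at least $\frac12(1-e^{-\varepsilon})>\varepsilon/4$. For sufficiently small $\delta$, the embedding therefore has margin $\varepsilon/4=3^{-n}/8$. ∎
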